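\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{b^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hT}{\widehat T}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\poly}{poly}

\title{Landscape Design for One-hidden-layer Neural Networks\\ of Any Width with Weights of Any Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
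We study the recovery of a one-hidden-layer network with $m$ hidden units from Gaussian inputs in $\R^d$. Ge, Lee and Ma designed an objective with no spurious local minima when $m\le d$ and the output weights are positive. We remove both restrictions. For every network with pairwise non-parallel hidden weights and non-polynomial activations, which may be unknown and may contain biases, we give a randomized objective $G$ such that, with probability one:
\begin{enumerate}
\item Every critical point of $G$ is a global minimum or a strict saddle.
\item Every global minimum of $G$ gives all the hidden directions exactly.
\item Two samples give unbiased estimates of $G$ and its gradient, without whitening or other preprocessing.
\end{enumerate}
The guarantees are polynomial whenever a fixed tensor power of the hidden weights and the relevant Hermite coefficients are well conditioned, which allows $m$ to be any polynomial in $d$. In that case, polynomially many samples suffice for the empirical objective itself to have no spurious local minima.
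\end{abstract}

\section{Introduction}

The squared loss of a small neural network can have spurious local minima even when the data are Gaussian and the labels come from a network of the same shape~\cite{SS18}. Ge, Lee and Ma~\cite{GLM18} proposed to replace it by an objective that can still be estimated from samples, but whose local minima all reveal the true weights. Their construction applies to a restricted class of networks. Which networks admit such an objective? We show that it is enough for the hidden units to be non-parallel and non-polynomial.

\subsection{Setup and known limits of landscape design}

Let $x\sim\mathcal N(0,I_d)$ and suppose that
\begin{equation}\label{eq:model}
y=\sum_{i=1}^m f_i(\inner{\bs_i,x})+\xi,\qquad \E[\xi\mid x]=0,\qquad \E y^4<\infty .
\end{equation}
The width $m\ge2$ is known. The unit vectors $\bs_i$, which form the rows of $B^\star$, are unknown. So are the functions $f_i$, which are square integrable for the Gaussian measure. A standard network has $f_i(t)=a_i^\star\sigma(t)$; biases and row norms can also be absorbed into $f_i$. As in~\cite{GLM18}, the objective is meant to find the hidden directions, since fitting the $f_i$ afterwards is a linear regression problem.

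The main theorem of~\cite{GLM18} (Theorem 2.3 there) assumes that $B^\star$ is orthogonal, that all $a_i^\star>0$, and that the fourth Hermite coefficient of $\sigma$ is nonzero. It shows that local minima are global, that saddles are strict, and that approximate local minima are near the ground truth. An appendix extends this to linearly independent rows, with an objective that uses pairs of samples. Thus $m\le d$ throughout, and mixed signs are left as an open problem.

\subsection{Our contributions}

Theorem~\ref{thm:main} proves these three conclusions for networks of any width and with any signs. It needs no incoherence or randomness of the weights. The objective is a quartic polynomial plus a norm penalty, and it is quadratic in the moments of the data. In particular, evaluating it involves no matrix inversion or decomposition.

Theorem~\ref{thm:sample} shows that all local minima of the empirical objective are exactly global, and Corollary~\ref{cor:sgd} gives the resulting guarantee for stochastic gradient descent.

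Compared with~\cite{GLM18}, the objective has two costs: it depends on $m+2$ random vectors, and it has $2m^2$ auxiliary variables. Theorem~\ref{thm:exact} shows that the auxiliary variables can be dropped if polynomial bounds are not required.

\subsection{Related work}

Gao et al.~\cite{GMOV19} extend the design of~\cite{GLM18} to smooth input densities by means of score functions. They still need $m\le d$, and they need the numbers $a_i^\star\E[\sigma^{(4)}(\inner{\bs_i,x})]$ to have a common sign. Both papers build on the objective of Ge et al.~\cite{GHJY15} for orthogonal tensors. For random overcomplete tensors, Ge and Ma~\cite{GM17} describe the local optima in a superlevel set. Kileel et al.~\cite{KKP21} analyze an objective that is formed after a singular value decomposition, allows both signs, and finds one component at a time. Their guarantee is global for rank $O(d)$ under frame conditions, and holds in a superlevel set for random overcomplete components. We know of no published global landscape guarantee for overcomplete networks with mixed signs.

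Our contribution concerns the landscape, since algorithms of other kinds are known for such networks. Tensor methods were applied to neural networks in~\cite{JSA15,ZSJ17}. Awasthi et al.~\cite{ATV21} use them to learn ReLU networks with biases and arbitrary signs, under the tensor power condition that we adopt below. For prediction, no conditioning is needed when a ReLU network has positive output weights~\cite{Zhe26,DDWZ26} or a bounded number of negative ones~\cite{LY26}. General signed networks face superpolynomial lower bounds for correlational queries~\cite{DKKZ20}, so one should not expect unconditional polynomial bounds for an objective built from correlations.

We borrow several ideas. Reducing tensor decomposition to two random slices is Jennrich's method~\cite{LRA93}; see~\cite{BCMV14} for its use with tensor powers, and~\cite{KCL15} for minimizing the off-diagonal entries of random slices. Treating the symmetric part of a matrix by rotations and the rest by non-orthogonal transformations goes back to Eberlein's eigenvalue algorithm~\cite{Ebe62}. A penalty that vanishes on a ball was used for matrix completion in~\cite{GLM16}. What we add is the global second-order analysis of Section~\ref{sec:landscape}.

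\subsection{Notations}

We write $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\odot$ for the entrywise product. A tuple of matrices is treated as a Euclidean vector. The matrix $\off(A)$ is $A$ with its diagonal set to zero, and $\Pi$ always denotes a permutation matrix. The letter $C$ denotes universal constants, and $C_K$ denotes constants that depend only on $K$.

Let $h_k$ be the orthonormal Hermite polynomials, and let $\hat f_{i,k}$ be the coefficient of $h_k$ in $f_i$. The Hermite tensor $\He_k(x)$ is the $k$-th derivative of $z\mapsto\exp(\inner{z,x}-\norm z^2/2)$ at $z=0$.

An \emph{$(\eps,\tau)$-point} of a function is a point where the gradient has norm at most $\eps$ and the Hessian is $\succeq-\tau I$. A \emph{strict saddle} is a critical point where the Hessian has a negative eigenvalue.

\section{Main Results}

\subsection{The class of networks}

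Fix integers $\ell\ge1$ and $K\ge2\ell+1$. Let $s_\ell$ be the $m$-th singular value of the matrix with rows $(\bs_i)^{\otimes\ell}$, and let $\alpha_i=(\sum_{k=2\ell+1}^K\hat f_{i,k}^2)^{1/2}$.

\begin{assumption}\label{ass}
We have $s_\ell>0$, and $\alpha_i>0$ for all $i$.
\end{assumption}

Our bounds depend on $\kappa^\star=\max_i\max\{1/s_\ell,\alpha_i,1/\alpha_i\}$. The assumption covers the following cases.

\begin{itemize}
\item \emph{The setting of~\cite{GLM18}, with arbitrary nonzero $a_i^\star$.} Take $\ell=1$ and $K=4$.

\item \emph{Overcomplete networks.} The $\ell$-th powers span the symmetric tensors, so $s_\ell>0$ for almost every $B^\star$ when $m\le\binom{d+\ell-1}{\ell}$. Also $s_\ell^2\ge1-m\max_{i\ne j}|\inner{\bs_i,\bs_j}|^\ell$ by Gershgorin's theorem.

\item \emph{ReLU units with any biases.} Here $K=2\ell+2$ suffices, as observed in~\cite{ATV21}. For $k\ge2$ the $k$-th coefficient of $\max\{t-t_0,0\}$ is a nonzero multiple of $h_{k-2}(t_0)$, and consecutive Hermite polynomials have no common root.

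\item \emph{Every network with pairwise non-parallel $\bs_i$ and non-polynomial $f_i$.} The form $\prod_{j\ne i}\inner{z,\bs_i-\inner{\bs_i,\bs_j}\bs_j}$ vanishes at $z=\bs_j$ exactly when $j\ne i$. Hence $s_{m-1}>0$, and $\ell=m-1$ works with any large enough $K$.
\end{itemize}

Neither condition in the last item can simply be dropped. Parallel units merge into a single unit, and $\inner{b_1,x}^2+\inner{b_2,x}^2$ does not determine the directions of $b_1$ and $b_2$.

\subsection{Landscape design for general networks}

Draw $g,h,v_1,\dots,v_m$ independently from $\mathcal N(0,I_d)$, once and for all. We call these vectors the \emph{design}. For $s,t\in[m]$ define vectors in $\R^d$ by
\begin{equation}\label{eq:phi}
\phi_{st}(x)=\sum_{k=2\ell+1}^K\He_k(x)\big(v_s^{\otimes\ell},v_t^{\otimes\ell},g^{\otimes(k-2\ell-1)},\,\cdot\,\big),
\qquad T_{st}=\E[y\,\phi_{st}(x)].
\end{equation}
For $z\in\R^d$, let $T_z$ be the $m\times m$ matrix with entries $\inner{T_{st},z}$. For $X,Y\in\R^{m\times m}$, let $T[X,Y]$ be the $m\times d$ matrix whose $j$-th row is $\sum_{s,t}X_{js}Y_{jt}T_{st}$.

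Given a parameter $\rho>0$, put $r(t)=\max\{t-\rho,0\}^3$. Our objective is the following unconstrained function of $B\in\R^{m\times d}$ and $X,Y\in\R^{m\times m}$:
\begin{equation}\label{eq:G}
\begin{split}
G(B,X,Y)={}&\norm{XT_gY^\top-I}_F^2+\rho^{-4}\norm{\off(XT_hY^\top)}_F^2\\
&+\norm{B-T[X,Y]}_F^2+r\big(\norm X_F^2+\norm Y_F^2\big).
\end{split}
\end{equation}

The first three terms have the form $\norm{\mathcal R(T)}^2$, with $\mathcal R$ affine in $T$. So for two independent samples $(x,y)$ and $(x',y')$,
\begin{equation}\label{eq:est}
\big\langle\mathcal R(y\phi(x)),\mathcal R(y'\phi(x'))\big\rangle+r\big(\norm X_F^2+\norm Y_F^2\big)
\end{equation}
is an unbiased estimate of $G$. Its first term is a polynomial in $(B,X,Y)$ with integrable coefficients, so its derivatives are unbiased as well.

Let $\bar B$ be the matrix with rows $\bar b_i=\bs_i/\inner{g,\bs_i}$. Normalizing these rows gives $\pm\bs_i$.

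\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is a threshold $\rho_0$, depending on the network and the design, that is finite almost surely. For each $p\in(0,1)$ it satisfies $\rho_0\le C_K(\kappa^\star)^{14}(md/p)^{CK}$ with probability at least $1-p$. For every $\rho\ge\rho_0$, the following hold with $\tau_0=\rho^{-71}$.
\begin{enumerate}
\item Every local minimum of $G$ is global and has value $0$. The matrices $B$ that occur at local minima are exactly the row permutations $\Pi\bar B$.
\item Every other critical point satisfies $\lambda_{\min}(\nabla^2G)<-\tau_0$.
\item If $(B,X,Y)$ is an $(\eps,\tau_0)$-point of $G$ with $\eps\le\tau_0$, then $\norm{B-\Pi\bar B}_F\le\rho^{22}\eps$ for some $\Pi$.
\end{enumerate}
\end{theorem}

Choosing $\rho$ only requires an upper bound on $\kappa^\star$. The exponents are much larger than those of~\cite{GLM18} in the orthogonal case, and we have not tried to reduce them.

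\paragraph{Finite samples.} Let $\hT$ be the average of $y\phi(x)$ over $n$ samples, and let $\hG$ be~\eqref{eq:G} with $\hT$ in place of $T$.

\begin{theorem}\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, fix the design and $\rho\ge\rho_0$. Let $0<\eta\le\rho^{-10}$ and $n\ge(K\rho)^{CK}\sqrt{\E y^4}/(p\eta^2)$. Then the following hold with probability at least $1-p$. Every critical point of $\hG$ is a global minimum or satisfies $\lambda_{\min}(\nabla^2\hG)<-\tau_0$. Every $(\eps,\tau_0)$-point of $\hG$ with $\eps\le\tau_0$ satisfies $\norm{B-\Pi\bar B}_F\le\rho^{22}(\eps+\eta)$ for some $\Pi$.
\end{theorem}

\begin{corollary}\label{cor:sgd}
Fix $K$ and let $\rho\ge\rho_0$. Run perturbed stochastic gradient descent from the origin on $\hG$, modified outside a large ball as in Appendix~\ref{app:sample}. With probability at least $1-p$, it finds $B$ with $\min_\Pi\norm{B-\Pi\bar B}_F\le\eps$, using $\poly(\rho,\E y^4,1/\eps,1/p)$ samples and arithmetic operations.
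\end{corollary}

\subsection{Removing the auxiliary variables}

\begin{theorem}\label{thm:exact}
Suppose that the $\bs_i$ are pairwise non-parallel and that each $f_i$ has a nonzero Hermite coefficient of order in $[2m+1,K]$. There is an explicit randomized polynomial $G_0$ in $B\in\R^{m\times d}$ alone, with no parameter other than $K$, that has an unbiased estimate from four samples. Almost surely its local minima are exactly the matrices $\Pi\bar B$, all of them are global, and every other critical point is a strict saddle.
\end{theorem}

We prove this in Appendix~\ref{app:exact}. We claim no polynomial bounds for $G_0$.

\section{Overview: Landscape Design and Analysis}

\subsection{What goes wrong with negative weights?}

The leading term in~\cite{GLM18} is a multiple of $\sum_ia_i^\star\sum_{j\ne k}\inner{\bs_i,b_j}^2\inner{\bs_i,b_k}^2$. It penalizes two rows for choosing the same unit when $a_i^\star>0$, but rewards them when $a_i^\star<0$. Their reduction to orthogonal weights also needs $\sum_ia_i^\star\bs_i{\bs_i}^\top$ to be positive semidefinite.

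We use two matrices $X,Y$ so that one of them can absorb the signs. We will see that $T_g=UV^\top$ and $T_h=U\diag(\zeta)V^\top$, with $U,V$ invertible and $\zeta$ real. In the variables $P=XU$ and $Q=YV$, the first two terms of $G$ become
\[
\norm{PQ^\top-I}_F^2+\norm{\off(PDQ^\top)}_F^2
\]
for a real diagonal matrix $D$. The output weights no longer appear.

\subsection{Why is this diagonalization problem benign?}

Rotating two rows of $P$ and $Q$ together shows that the symmetric part of $PDQ^\top$ is diagonal at a local minimum. Two residuals remain: $PQ^\top-I$ and the skew-symmetric part of $PDQ^\top$. The key step is to move along
\[
\dot P=\tfrac12WP-Q,\qquad \dot Q=\tfrac12WQ-P,\qquad\text{where }W=PP^\top+QQ^\top.
\]
For $P=Q$ this is the Newton--Schulz direction, up to scale. In general it acts on \emph{both} residuals by the same positive semidefinite map $M\mapsto\frac12(WM+MW)$. It also points outward wherever the penalty is active. So both residuals vanish at a local minimum unless $W$ is singular. When $W$ is nearly singular, a rank-one perturbation has negative curvature. That last step is the reason for the small coefficient $\rho^{-4}$.

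\section{Analytic Formula for the Population Objective}\label{sec:formula}

Define
\[
U_{si}=\inner{v_s,\bs_i}^\ell,\quad
c_i=\sum_{k=2\ell+1}^K\sqrt{k!}\,\hat f_{i,k}\inner{g,\bs_i}^{k-2\ell},\quad
V=U\diag(c),\quad \zeta_i=\inner{h,\bar b_i}.
\]

\begin{lemma}\label{lem:formula}
We have $T_g=UV^\top$, $T_h=U\diag(\zeta)V^\top$ and $T[X,Y]=\big((XU)\odot(YV)\big)\bar B$.
\end{lemma}

\begin{proof}
For a unit vector $u$, we have $\inner{\He_k(x),u^{\otimes k}}=\sqrt{k!}\,h_k(\inner{u,x})$ and $\E[f_i(\inner{\bs_i,x})h_k(\inner{u,x})]=\hat f_{i,k}\inner{\bs_i,u}^k$; see~\cite[Section 11.2]{OD14}. A symmetric tensor is determined by its values on the tensors $u^{\otimes k}$, so
\begin{equation}\label{eq:stein}
\E[y\He_k(x)]=\sum_i\sqrt{k!}\,\hat f_{i,k}(\bs_i)^{\otimes k}.
\end{equation}
Substituting into~\eqref{eq:phi} gives $T_{st}=\sum_iU_{si}V_{ti}\bar b_i$. The three identities follow, since $\inner{g,\bar b_i}=1$.
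\end{proof}

Let $\kappa$ be the largest of the numbers
\[
m,\ d,\ \norm g,\ \norm h,\ \norm{v_s},\ \norm{U^{\pm1}},\ \norm{V^{\pm1}},\ \norm{\bar B}_F,\ |\zeta_i|,\ |\zeta_i-\zeta_j|^{-1}\quad(i\ne j).
\]
Note that $\norm T_F\le\kappa^3$. The threshold in Theorem~\ref{thm:main} is $\rho_0=(4\kappa)^7$.

\begin{lemma}\label{lem:kappa}
With probability at least $1-p$, we have $\kappa\le C_K(\kappa^\star)^2(md/p)^{CK}$. In particular $\kappa<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $q\ne0$ be a polynomial of degree at most $K$ in standard Gaussian variables. The Carbery--Wright inequality~\cite{CW01} states that $\Pr[|q|\le t\norm q_{L^2}]\le CKt^{1/K}$. Together with Chebyshev's inequality, it shows that $|q|$ is within a factor $\Xi=(CK/p')^K$ of $\norm q_{L^2}$, except with probability $p'$. We apply this to the following polynomials.
\begin{itemize}
\item $\inner{g,\bs_i}$ and $\inner{h,\bs_i}$, which have $L^2$ norm $1$.

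\item $c_i$, whose $L^2$ norm is within a factor $C_K$ of $\alpha_i$. This is the equivalence of norms on univariate polynomials of degree at most $K$.

\item The numerator $\inner{h,\bs_i}\inner{g,\bs_j}-\inner{h,\bs_j}\inner{g,\bs_i}$ of $\zeta_i-\zeta_j$. Its second moment is $2(1-\inner{\bs_i,\bs_j}^2)\ge2s_\ell^2/\ell$, because a $2\times2$ principal submatrix of the Gram matrix gives $s_\ell^2\le1-|\inner{\bs_i,\bs_j}|^\ell$.

\item $\sum_iu_iU_{si}=\inner{\sum_iu_i(\bs_i)^{\otimes\ell},v_s^{\otimes\ell}}$, where we condition on the rows of $U$ other than row $s$ and take a unit vector $u$ orthogonal to them. Its Hermite component of degree $\ell$ has norm $\sqrt{\ell!}\,\norm{\sum_iu_i(\bs_i)^{\otimes\ell}}_F\ge s_\ell$.
\end{itemize}
By the last item, each row of $U$ is at distance at least $s_\ell/\Xi$ from the span of the others. The reciprocals of these distances are the column norms of $U^{-1}$, so $\norm{U^{-1}}\le\sqrt m\,\Xi/s_\ell$. By Markov's inequality, each design vector has norm at most $\sqrt{d/p'}$ except with probability $p'$. This also gives $\norm U\le m(d/p')^{\ell/2}$. A union bound with $p'=p/(Cm^2)$ now bounds every number in the definition of $\kappa$.
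\end{proof}

\paragraph{Other input distributions.} Theorems~\ref{thm:main} and~\ref{thm:exact} use the law of $x$ only through~\eqref{eq:stein}. They therefore combine with score functions, as in~\cite{JSA15,GMOV19}. Suppose $x$ has a known positive $C^K$ density $\psi$. Assume that the variables $f_i(\inner{\bs_i,x})$ and $\sup_{\norm z\le z_0}\norm{\nabla^k\psi(x-z)}_F/\psi(x)$ are square integrable, for $0\le k\le K$ and some $z_0>0$. Put $\tilde f_i(t)=\E f_i(\inner{\bs_i,x}+t)$. By dominated convergence we may differentiate the identity $\E[y\,\psi(x-z)/\psi(x)]=\sum_i\tilde f_i(\inner{\bs_i,z})$ at $z=0$. This gives~\eqref{eq:stein} with $\He_k$ replaced by $(-1)^k\nabla^k\psi/\psi$ and $\hat f_{i,k}$ replaced by $\tilde f_i^{(k)}(0)/\sqrt{k!}$. Both theorems hold after these replacements.

\section{Landscape of the Objective $G$}\label{sec:landscape}

We first prove a statement about general matrices. Let $U,V\in\R^{m\times m}$ have singular values in $[1/\nu,\nu]$. Let $\rho\ge4m\nu^6$ and $L=2\nu^2\rho$, so that $L\ge8m\ge16$. Let $D=\diag(\mu_1,\dots,\mu_m)$ be real, with
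\[
\norm D\le\frac1{10L},\qquad |\mu_i-\mu_j|\ge\gamma>0\quad(i\ne j).
\]
In particular $\gamma\le1$. For $\theta=(X,Y)$, write
\begin{gather*}
P=XU,\quad Q=YV,\quad S=PQ^\top,\quad R=S-I,\quad A=PDQ^\top,\quad A^\circ=\off(A),\\
N=\norm\theta^2,\qquad \delta^2=\norm R_F^2+\norm{A^\circ}_F^2,\qquad F(\theta)=\delta^2+r(N).
\end{gather*}

\begin{theorem}\label{thm:pencil}
Let $\tau=\gamma^4L^{-28}$ and $0\le\eps\le\tau$. Every $(\eps,\tau)$-point of $F$ satisfies
\[
\delta\le25L^4\eps/\gamma^2\qquad\text{and}\qquad r'(N)\le2L^3\eps/\gamma .
\]
In particular, $F=0$ at every $(0,\tau)$-point.
\end{theorem}

We split $A=\Lambda+E+J$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, the matrix $E$ is symmetric with zero diagonal, and $J$ is skew-symmetric. Then $\norm{A^\circ}_F^2=\norm E_F^2+\norm J_F^2$. Put $W=PP^\top+QQ^\top$ and $\omega=\lambda_{\min}(W)\ge0$. A dot denotes a directional derivative. A direction given as $(\dot P,\dot Q)$ means $\dot\theta=(\dot PU^{-1},\dot QV^{-1})$.

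Since $4\inner{R,S}=\norm{2S-I}_F^2-m$, we have
\begin{equation}\label{eq:radial}
\inner{\nabla F,\theta}=4\inner{R,S}+4\norm{A^\circ}_F^2+2Nr'(N)\ge2Nr'(N)-m.
\end{equation}
If $N>2\rho$, the right side is at least $5N$. Hence
\begin{equation}\label{eq:large}
N>2\rho\quad\Longrightarrow\quad\norm{\nabla F}\ge5\norm\theta .
\end{equation}
We therefore assume $N\le2\rho$ in the four lemmas below. This gives
\begin{equation}\label{eq:bounds}
N\le L,\qquad \tr W\le L,\qquad \norm P_F\norm Q_F\le L/2,\qquad \norm A_F\le1/20 .
\end{equation}

\subsection{Step 1: Rotations control the symmetric part}

\begin{lemma}\label{lem:rot}
At an $(\eps,\tau)$-point with $\eps\le\tau$, we have $|(\lambda_j-\lambda_k)E_{jk}|\le\eps\sqrt L/4$ for all $j\ne k$, and $\norm E_F\le L^2\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $\Omega=e_je_k^\top-e_ke_j^\top$ and $\theta(t)=(e^{t\Omega}X,e^{t\Omega}Y)$. Along this curve $S$ and $A$ are conjugated by a rotation. So $N$, $\norm R_F$, $\norm A_F$, $\lambda_j+\lambda_k$ and the other diagonal entries of $A$ are constant. With $a=\lambda_j-\lambda_k$ and $b=2E_{jk}$ taken at $t=0$, the difference of the two diagonal entries is $a\cos2t+b\sin2t$. Thus
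\[
F(\theta(t))=\text{const}-\tfrac12(a\cos2t+b\sin2t)^2 .
\]
The first two derivatives at $0$ are $-2ab$ and $4(a^2-b^2)$. Both $\theta'(0)$ and $\theta''(0)$ have norm at most $\sqrt L$, so
\[
2|ab|\le\eps\sqrt L,\qquad 4(b^2-a^2)\le\tau L+\eps\sqrt L .
\]
The first inequality is the first claim. Since $b^2\le|ab|+\max\{b^2-a^2,0\}$, we also get $16E_{jk}^2\le3\eps\sqrt L+\tau L\le4\tau L$. Summing over $j,k$ and using $m\le L$ gives the second claim.
\end{proof}

\subsection{Step 2: One direction controls the remaining terms}

\begin{lemma}\label{lem:key}
We have $2\omega\big(\norm R_F^2+\norm J_F^2\big)+r'(N)\le L^2\norm{\nabla F}+L\norm E_F$.
\end{lemma}

\begin{proof}
Take $\dot P=\frac12WP-Q$ and $\dot Q=\frac12WQ-P$. Then
\begin{align*}
\dot R&=\tfrac12(WS+SW)-W=\tfrac12(WR+RW),\\
\dot A&=\tfrac12(WA+AW)-QDQ^\top-PDP^\top .
\end{align*}
The last two terms of $\dot A$ are symmetric, so $\dot J=\frac12(WJ+JW)$. The derivative of $\norm R_F^2+\norm J_F^2$ is therefore at least $2\omega(\norm R_F^2+\norm J_F^2)$.

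By~\eqref{eq:bounds}, $\norm{\dot A}_F\le L/20+1/10\le L/2$. So the derivative $2\inner{E,\dot A}$ of $\norm E_F^2$ is at least $-L\norm E_F$.

For the penalty, let $w=\tr W$. The bounds on the singular values of $U$ and $V$ give
\begin{align*}
\inner{\theta,\dot\theta}&=\inner{PU^{-1},\dot PU^{-1}}+\inner{QV^{-1},\dot QV^{-1}}\\
&\ge\frac{\tr(W^2)}{2\nu^2}-2\nu^2\norm P_F\norm Q_F
\ \ge\ w\Big(\frac{w}{2m\nu^2}-\nu^2\Big).
\end{align*}
If $r'(N)>0$, then $N>\rho$ and $w\ge N/\nu^2\ge4m\nu^4$, so $\inner{\theta,\dot\theta}\ge1$. In all cases, then, the derivative $2r'(N)\inner{\theta,\dot\theta}$ of the penalty is at least $r'(N)$.

The three derivatives add up to $\inner{\nabla F,\dot\theta}$, and $\norm{\dot\theta}\le\nu(L/2+1)\sqrt L\le L^2$.
\end{proof}

\subsection{Step 3: Negative curvature near rank-deficient points}

\begin{lemma}\label{lem:curv}
If $\omega\le1/(100L)$ and $r'(N)\le L^{-10}$, then $\lambda_{\min}(\nabla^2F)\le-L^{-2}$.
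\end{lemma}

\begin{proof}
Choose a unit vector $u$ with $\norm{P^\top u}^2+\norm{Q^\top u}^2=\omega$. Then
\[
u^\top Ru=\inner{P^\top u,Q^\top u}-1\le-0.99 .
\]
Since $Q$ is square, there is also a unit vector $z$ with $\norm{Qz}\le\sqrt\omega$. Take $\dot P=uz^\top$ and $\dot Q=uz^\top/L$. Along the line $\theta+t\dot\theta$,
\[
S(t)=S+t\dot S+\frac{t^2}Luu^\top,\qquad A(t)=A+t\dot A+\frac{t^2}L(z^\top Dz)uu^\top,
\]
where
\[
\norm{\dot S}_F\le\norm{Qz}+\frac{\norm P}L\le\frac{1.1}{\sqrt L},\qquad
\norm{\dot A}_F\le\norm D\Big(\norm Q+\frac{\norm P}L\Big)\le\frac{0.2}{\sqrt L}.
\]
The coefficient of $t^2$ in $\delta^2$ is therefore
\[
\norm{\dot S}_F^2+\norm{\off(\dot A)}_F^2+\frac2Lu^\top Ru+\frac2L(z^\top Dz)\,u^\top A^\circ u
\le\frac{1.21+0.04-1.98+0.01}{L}=-\frac{0.72}L .
\]
We have $\norm{\dot\theta}^2\le2\nu^2\le L$ and $r''=\sqrt{12r'}$. So the second derivative of the penalty is
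\[
2r'(N)\norm{\dot\theta}^2+4r''(N)\inner{\theta,\dot\theta}^2\le16L^2\sqrt{r'(N)}\le16L^{-3}\le0.4/L .
\]
The second derivative of $F$ along the line is thus at most $(-1.44+0.4)/L\le-1/L$. Dividing by $\norm{\dot\theta}^2\le L$ proves the lemma.
\end{proof}

\subsection{Step 4: Small residuals determine a permutation}

\begin{lemma}\label{lem:perm}
If $\delta\le\gamma/(20L)$, then $|\lambda_j-\lambda_k|\ge\gamma/2$ for $j\ne k$, and $\norm{P\odot Q-\Pi}_F\le9L\delta/\gamma$ for some $\Pi$.
\end{lemma}

\begin{proof}
We have $\norm{S^{-1}}\le2$. So $P$ is invertible with $P^{-1}=Q^\top S^{-1}$, and each column of $P$ has norm at least $1/(2\norm Q)$. Since $AS^{-1}=PDP^{-1}$, the matrix
\[
Z:=PD-\Lambda P=(A^\circ-\Lambda R)S^{-1}P
\]
satisfies $\norm Z_F\le4\delta\norm P$. Its entries are $Z_{ji}=(\mu_i-\lambda_j)P_{ji}$. Looking at column $i$ gives
\[
\min_j|\mu_i-\lambda_j|\le8\delta\norm P\norm Q\le4L\delta\le\gamma/5 .
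\]
The $\mu_i$ are $\gamma$-separated, so there is a permutation $\pi$ with $|\lambda_j-\mu_{\pi(j)}|\le\gamma/5$ for all $j$. This proves the first claim.

It also gives $|\mu_i-\lambda_j|\ge\gamma/2$ for $i\ne\pi(j)$. By Cauchy--Schwarz,
\[
\sum_j\sum_{i\ne\pi(j)}|P_{ji}Q_{ji}|\le\frac2\gamma\norm Z_F\norm Q_F\le\frac{4L\delta}\gamma .
\]
Row $j$ of $P\odot Q$ sums to $1+R_{jj}$. So the matrix $\Pi$ with $\Pi_{j,\pi(j)}=1$ satisfies $\norm{P\odot Q-\Pi}_F\le8L\delta/\gamma+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
By~\eqref{eq:large}, $N\le2\rho$. Lemmas~\ref{lem:rot} and~\ref{lem:key} give
\[
2\omega\big(\norm R_F^2+\norm J_F^2\big)+r'(N)\le2L^3\sqrt\tau=2\gamma^2L^{-11}\le L^{-10}.
\]
Since $\tau<L^{-2}$, Lemma~\ref{lem:curv} forces $\omega>1/(100L)$. Hence $\delta^2\le100\gamma^2L^{-10}+L^4\tau$, which implies $\delta\le\gamma/(20L)$.

It remains to make the bounds linear in $\eps$. By Lemma~\ref{lem:perm}, the $\lambda_j$ are $\gamma/2$-separated. The first claim of Lemma~\ref{lem:rot} now gives $\norm E_F\le L^2\eps/\gamma$, and Lemma~\ref{lem:key} gives $r'(N)\le2L^3\eps/\gamma$. Consequently
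\[
\norm{\nabla(\delta^2)}\le\eps+2r'(N)\sqrt L\le5L^{7/2}\eps/\gamma .
\]
Let $Z_1$ have zero diagonal and off-diagonal entries $(A_{jk}-\lambda_jR_{jk})/(\lambda_k-\lambda_j)$, and let $Z_2=R-Z_1$. Then
\[
\off(Z_1\Lambda+\Lambda Z_2)=A^\circ,\qquad\norm{Z_1}_F\le4\delta/\gamma,\qquad\norm{Z_2}_F\le5\delta/\gamma .
\]
In the direction $\dot\theta=(Z_1X,Z_2^\top Y)$ we get
\[
\dot R=R+Z_1R+RZ_2,\qquad \dot A^\circ=A^\circ+\off(Z_1A^\circ+A^\circ Z_2).
\]
So the derivative of $\delta^2$ is at least $2\delta^2(1-9\delta/\gamma)\ge\delta^2$. Since $\norm{\dot\theta}\le5\delta\sqrt L/\gamma$, we conclude that $\delta^2\le25L^4\eps\delta/\gamma^2$.
\end{proof}

\subsection{Local optimality of all the variables}

We return to the matrices $U,V$ of Section~\ref{sec:formula}, and set $\nu=4\kappa$ and $\rho\ge\nu^7$. To treat $G$ and $\hG$ together, let $\hT$ be any array with $\norm{\hT-T}_F\le\eta\le\rho^{-10}$. Then there are real factorizations
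\begin{equation}\label{eq:pert}
\hT_g=\widehat U\widehat V^\top,\qquad \hT_h=\widehat U\diag(\hat\zeta)\widehat V^\top,
\end{equation}
in which $\widehat U,\widehat V$ have singular values in $[1/\nu,\nu]$, $|\hat\zeta_i|\le\nu$, and $|\hat\zeta_i-\hat\zeta_j|\ge1/\nu$ for $i\ne j$. For $\eta=0$ this is Lemma~\ref{lem:formula}. The general case is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:all}
Let $(B,\theta)$ be an $(\eps,\tau_0)$-point of $\hG$ with $0\le\eps\le\tau_0$. Then $\norm{B-\Pi\bar B}_F\le\rho^{22}(\eps+\eta)$ for some $\Pi$. If $\eps=0$, then $\hG(B,\theta)=0$.
\end{lemma}

\begin{proof}
Write $\hG=F(\theta)+\norm{B-\beta(\theta)}_F^2$, where $\beta(\theta)=\hT[X,Y]$ and $F$ is built from $\widehat U$, $\widehat V$ and $D=\rho^{-2}\diag(\hat\zeta)$. Since $\rho\ge4m\nu^6$ and $\rho\ge20\nu^3$, the hypotheses of Theorem~\ref{thm:pencil} hold with $\gamma=\rho^{-3}$. Also $L\le\rho^2$, so its curvature threshold satisfies $\tau\ge\rho^{-68}$.

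Let $M=\norm{\hT}_F\le2\kappa^3$. By Cauchy--Schwarz, $\norm{\hT[X,Y]}_F\le M\norm X_F\norm Y_F$. So the derivative $\beta'(\theta)$ has operator norm at most $M\norm\theta$. The gradient of $\hG$ in $B$ and in $\theta$ then gives
\[
\norm{B-\beta(\theta)}_F\le\eps/2,\qquad \norm{\nabla F}\le\eps(1+M\norm\theta).
\]
Since $\eps(1+M)\le1$, \eqref{eq:large} shows that $N\le2\rho$. Hence $1+M\norm\theta\le\rho$.

For a unit direction $\dot\theta=(\dot X,\dot Y)$, the vector $(\beta'(\theta)\dot\theta,\dot\theta)$ has norm at most $\rho$. The second derivative of $\hG$ along this vector is
\[
\nabla^2F[\dot\theta,\dot\theta]-4\inner{B-\beta(\theta),\hT[\dot X,\dot Y]} .
\]
Therefore $\lambda_{\min}(\nabla^2F)\ge-\rho^2\tau_0-M\eps\ge-\rho^{-68}$, and $\theta$ is a $(\rho\eps,\tau)$-point of $F$. By Theorem~\ref{thm:pencil}, its residual is at most $25\rho^{15}\eps\le\rho^{16}\eps$. If $\eps=0$, then $F=0$ and $B=\beta(\theta)$, so $\hG=0$.

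Now let $\delta$ be the residual of the same $\theta$ for the true matrices $U$, $V$ and $\rho^{-2}\diag(\zeta)$. Since $\norm X_F\norm Y_F\le\rho$ and $\norm g,\norm h\le\kappa$,
\[
\delta\le\rho^{16}\eps+2\kappa\rho\eta\le\rho^{-5}/20\le\gamma/(20L).
\]
Lemmas~\ref{lem:perm} and~\ref{lem:formula} give $\norm{T[X,Y]-\Pi\bar B}_F\le9\kappa\rho^5\delta$ for some $\Pi$. Hence
\[
\norm{B-\Pi\bar B}_F\le\eps/2+\rho\eta+9\kappa\rho^5\delta\le\rho^{22}(\eps+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:kappa} bounds $\rho_0$. Apply Lemma~\ref{lem:all} with $\eta=0$. This gives item 3. It also shows that every $(0,\tau_0)$-point has $G=0$ and $B=\Pi\bar B$ for some $\Pi$. As $G\ge0$, such a point is a global minimum. This gives item 2, and it applies to every local minimum. Finally, for each $\Pi$ the point $(\Pi\bar B,\Pi U^{-1},\Pi V^{-1})$ has $N\le2m\kappa^2\le\rho$ and $G=0$. So every permutation occurs, which completes item 1.
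\end{proof}

\section{Conclusion}

Landscape design does not need positive output weights or a width bounded by the dimension. A single form of objective covers all networks with non-parallel, non-polynomial units, and it has polynomial guarantees under the conditioning used by Jennrich's method. We leave open whether these polynomial guarantees can be obtained with a deterministic design, or with $B$ as the only variable. Unknown input distributions also remain open.

\appendix

\section{Sample Complexity}\label{app:sample}

\begin{proof}[Proof of~\eqref{eq:pert}]
Let $Z=\diag(\zeta)$. Write $\hT_g=U(I+\Delta_0)V^\top$ and $\hT_h=U(Z+\Delta_1)V^\top$, so that $\norm{\Delta_0},\norm{\Delta_1}\le\kappa^3\eta\le1/2$. Then $(Z+\Delta_1)(I+\Delta_0)^{-1}=Z+\Delta$, where
\[
\Delta=(\Delta_1-Z\Delta_0)(I+\Delta_0)^{-1},\qquad\norm\Delta\le4\kappa^4\eta\le\frac1{10m\kappa}.
\]
For $t\in[0,1]$, the eigenvalues of $Z+t\Delta$ lie in the disjoint discs of radius $\norm\Delta$ around the $\zeta_i$. By continuity, each disc contains exactly one eigenvalue $\hat\zeta_i$ of $Z+\Delta$. It is real, because non-real eigenvalues come in conjugate pairs. The bounds on $\hat\zeta$ follow.

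Let $u_i$ be a real unit eigenvector for $\hat\zeta_i$ whose $i$-th entry is nonnegative. From $(Z-\hat\zeta_iI)u_i=-\Delta u_i$, its component orthogonal to $e_i$ has norm at most $2\kappa\norm\Delta\le1/(5m)$. So $\norm{u_i-e_i}\le2/(5m)$, and the matrix $\Gamma$ with columns $u_i$ satisfies $\norm{\Gamma-I}\le1/2$. Take $\widehat U=U\Gamma$ and $\widehat V^\top=\Gamma^{-1}(I+\Delta_0)V^\top$. These matrices satisfy~\eqref{eq:pert}, and their singular values lie in $[1/(3\kappa),3\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
For any tensor $H$ of order $k$, we have $\E\inner{\He_k(x),H}^2\le k!\norm H_F^2$. So each of the $m^2d$ coordinates of $\phi(x)$ is a polynomial of degree at most $K$ with second moment at most $K\cdot K!\,\kappa^{2K}$. By Gaussian hypercontractivity~\cite{OD14}, its $L^4$ norm is at most $3^{K/2}$ times its $L^2$ norm. Cauchy--Schwarz then gives
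\begin{equation}\label{eq:var}
n\,\E\norm{\hT-T}_F^2\le\E\norm{y\phi(x)}_F^2\le(K\kappa)^{CK}\sqrt{\E y^4}.
\end{equation}
By Markov's inequality, $\norm{\hT-T}_F\le\eta$ with probability at least $1-p$. Both claims now follow from Lemma~\ref{lem:all}, since $\hG\ge0$.
\end{proof}

We use the following result of Jin et al.~\cite[Section 4]{JNG21}. Suppose that $f$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and that its stochastic gradients are unbiased with error at most $\sigma$ in norm. With suitable step size and perturbation radius, and with probability at least $1-p$, perturbed stochastic gradient descent from $z_0$ visits an $(\eps',\sqrt{L_2\eps'})$-point. The number of steps needed is polynomial in the dimension, $L_1$, $L_2$, $\sigma$, $f(z_0)-\inf f$, $1/\eps'$ and $\log(1/p)$.

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Assume $\eps\le1$. Choose $n$ as in Theorem~\ref{thm:sample} with $\eta=\eps\rho^{-22}/2$, and condition on $\norm{\hT-T}_F\le\eta$. We first make the objective globally smooth.

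Write $z=(B,\theta)$ and $\beta=\hT[X,Y]$, so that $\norm\beta_F\le\kappa^3N$. The derivative of $\norm{B-\beta}_F^2$ along $z$ is
\[
2\inner{B-\beta,B-2\beta}\ge\norm B_F^2-5\norm\beta_F^2\ge\norm B_F^2-\rho N^2 .
\]
Add~\eqref{eq:radial}. If $N\ge2\rho$, then $2Nr'(N)-\rho N^2\ge N$, and otherwise $\rho N^2\le4\rho^3$. In both cases $\inner{\nabla\hG,z}\ge\norm z^2-5\rho^3$. This is at least $\norm z$ when $\norm z\ge\rho^2$.

Fix a smooth function $\chi_0$ with $0\le\chi_0'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $\chi(t)=\rho^2\chi_0(t/\rho^2)$ and
\[
\widetilde G(z)=\hG\big(\chi(\norm z)\,z/\norm z\big)+\norm z-\chi(\norm z).
\]
This function equals $\hG$ on the open ball of radius $\rho^2$. Elsewhere its radial derivative is at least $\chi'+(1-\chi')=1$. So every point with $\norm{\nabla\widetilde G}<1$ lies in that ball. Also $\widetilde G\ge0$, $\widetilde G(0)=m$, and the gradient and Hessian of $\widetilde G$ are globally $\poly(\rho)$-Lipschitz.

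Drawing two of the $n$ samples with replacement in~\eqref{eq:est} gives unbiased gradients of $\hG$, and hence of $\widetilde G$. Their error is bounded by a polynomial in $\rho$ and the largest value of $\norm{y\phi(x)}_F$ in the sample. By~\eqref{eq:var} and Markov's inequality, that value is polynomially bounded with probability at least $1-p$.

Apply the cited result with $\eps'=\min\{\eta,\tau_0,\tau_0^2/L_2\}$. Some iterate is then an $(\eps',\tau_0)$-point of $\hG$, and it can be recognized by computing the gradient and Hessian. Lemma~\ref{lem:all} bounds its error by $\eps$. Replacing $p$ by $p/3$ completes the proof.
\end{proof}

\section{An Objective in $B$ Alone}\label{app:exact}

We prove Theorem~\ref{thm:exact}. The construction uses Prony's classical annihilating polynomial. The scale of each row of $B$, which would otherwise be unused, encodes the imaginary part of a root.

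\paragraph{Moments.} Define a $\mathbb C$-linear map $\mathcal M$ on polynomials in $t$ of degree at most $2m$ by
\[
\mathcal M(t^n)=\sum_{k=2m+1}^K\E\Big[y\He_k(x)\big(h^{\otimes n},g^{\otimes(k-1-n)},\,\cdot\,\big)\Big],
\]
and put $\mathcal L(q)=g^\top\mathcal M(q)$. By~\eqref{eq:stein},
\[
\mathcal M(q)=\sum_iw_iq(\zeta_i)\bar b_i,\qquad\mathcal L(q)=\sum_iw_iq(\zeta_i),\qquad w_i=\sum_{k=2m+1}^K\sqrt{k!}\,\hat f_{i,k}\inner{g,\bs_i}^k .
\]
Almost surely the $w_i$ are nonzero, the $\zeta_i$ are distinct, and $g,h$ are linearly independent. Fix such $g$ and $h$.

For $\deg q\le m$, let $\mathcal Hq=(\mathcal L(t^nq))_{n=0}^{m-1}\in\mathbb C^m$. Since the Vandermonde matrix of the $\zeta_i$ is invertible, $\mathcal Hq=0$ exactly when $q$ vanishes at every $\zeta_i$. In particular $\mathcal H$ is injective on polynomials of degree less than $m$.

\paragraph{The objective.} Draw a positive definite Hermitian $m\times m$ matrix $\Sigma$ from any law with a density, independently of $g,h$. For $B$ with rows $b_j$, define
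\begin{gather*}
z_j=\inner{h,b_j}+\mathrm i\,(\inner{g,b_j}-1),\qquad q_z(t)=\prod_j(t-z_j),\qquad q_{z,j}=q_z/(t-z_j),\\
\Phi(z)=(\mathcal Hq_z)^*\Sigma\,(\mathcal Hq_z),\qquad
a_j=|\mathcal L(q_{z,j})|^2+\Phi(z),\qquad
u_j=\operatorname{Re}\big(\overline{\mathcal L(q_{z,j})}\,\mathcal M(q_{z,j})\big).
\end{gather*}
Let $P_\perp$ be the orthogonal projection onto $\{g,h\}^\perp$, and set
\[
G_0(B)=\Phi(z)+\sum_j\norm{P_\perp(a_jb_j-u_j)}^2 .
\]
This is a polynomial in $B$. It has degree at most four in the moments $\mathcal M(t^n)$, so using an independent sample for each factor gives an unbiased estimate.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $\Phi(z)=0$ exactly when $z_j=\zeta_{\pi(j)}$ for a permutation $\pi$. At such a point, $\mathcal L(q_{z,j})\ne0$ and $\mathcal M(q_{z,j})=\mathcal L(q_{z,j})\bar b_{\pi(j)}$, so $u_j=a_j\bar b_{\pi(j)}$. It follows that $a_j>0$ everywhere, and that the zeros of $G_0$ are exactly the matrices $\Pi\bar B$.

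Since $a_j>0$ and $u_j$ depend only on $z$, the map $B\mapsto\big(z,(P_\perp(a_jb_j-u_j))_j\big)$ is a diffeomorphism onto $\mathbb C^m\times(\{g,h\}^\perp)^m$. In these coordinates, $G_0$ is $\Phi(z)$ plus the squared norm of the other coordinates. It therefore suffices to show that, for almost every $\Sigma$, every $(0,0)$-point of $\Phi$ is a zero of $\Phi$.

Let $z$ be a $(0,0)$-point with $\mathcal Hq_z\ne0$, and suppose its coordinates take $s$ distinct values. The first-order condition, used in all complex directions, says that $\Sigma\mathcal Hq_z$ is orthogonal to every $\mathcal Hq_{z,j}$. By uniqueness of partial fractions, these vectors span a complex space of dimension $s$. Since $\Sigma\mathcal Hq_z\ne0$, we must have $s<m$, so we may assume $z_1=z_2$.

Replacing $(z_1,z_2)$ by $(z_1+\omega,z_1-\omega)$ changes $q_z$ by exactly $-\omega^2q_z/(t-z_1)^2$. The phase of $\omega^2$ is arbitrary. So the second-order condition makes $\Sigma\mathcal Hq_z$ orthogonal to $\mathcal H(q_z/(t-z_1)^2)$ as well. By partial fractions again, $\Sigma\mathcal Hq_z$ is orthogonal to a complex subspace of dimension $s+1$ that depends only on $z$.

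For a fixed vector $\xi\ne0$, the map $\Sigma\mapsto\Sigma\xi$ sends the Hermitian matrices onto the real hyperplane $\{v:\xi^*v\in\R\}$. So for fixed $z$, the condition above confines $\Sigma$ to a real subspace of codimension at least $2s+1$. The points $z$ with $s$ distinct values form a semialgebraic set of real dimension $2s$. Hence the offending pairs $(z,\Sigma)$ lie in a semialgebraic set of dimension at most $m^2-1$. Its projection has measure zero in the $m^2$-dimensional space of Hermitian matrices.
\end{proof}

\end{document}
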